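\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Optimal Delay Tails at a Two-Direction Signal-Free Intersection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how rare long delays can be made in the intersection model of Dai and Jin, where two Poisson streams cross with headway $\theta_1$ within a direction and $\theta_2>\theta_1$ between directions.
For every traffic split and every load $\rho<1$, apart from at most two critical loads, we determine the smallest possible fraction of vehicles delayed by more than $x$, up to constant factors as $x\to\infty$.
It is $x^\alpha e^{-\gamma x}$, where $\gamma$ is the M/D/1 decay rate and $\alpha$ is explicit.
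A single online policy used for all $x$ can achieve the order $x^{\alpha+\beta}e^{-\gamma x}$ and no smaller order, where $\beta$ is also explicit.
It follows that, at noncritical loads, a weakly tail-optimal online policy exists if and only if $\rho<0.4063\ldots$, the root in $(0,1)$ of $\rho e^{-\rho}=2e^{-2}$.
This threshold depends on neither the switch-over time nor the traffic split.
At the critical loads our upper and lower bounds differ by a power of $\log x$.
\end{abstract}

\section{Introduction}

At a signal-free intersection, a controller chooses the order in which connected and autonomous vehicles (CAVs) cross.
Vehicles from conflicting directions need a longer headway than vehicles from the same direction, so long platoons save time.
However, a long platoon also holds up the first vehicle of the other direction.
Thus both frequent and infrequent changes of direction can cause long delays.

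In this paper, we find the best balance between these two effects in the queuing model of Dai and Jin \cite{dai}.
They bound the average delay under the first-come-first-serve (FCFS) rule.
We keep their model, allow every sequencing policy, and ask how small the fraction of vehicles with delay above $x$ can be.
We also ask whether one policy can be best, up to a constant factor, at all large $x$.
Such a policy is called weakly tail-optimal \cite{boxma}, and FCFS is one when the two headways are equal.

Existing analyses of such intersections mostly concern given policies.
Miculescu and Karaman \cite{miculescu} and Timmerman and Boon \cite{timmerman} relate intersection control to polling systems, and Liu and Kochenderfer \cite{liu} study delay distributions under two passing orders.
Cheng, Tang, Yang and Jin \cite{cheng} extend the approach of \cite{dai} to stability criteria and mean-delay bounds for three policies.
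For fixed polling disciplines, exponential tails with a power-law correction were studied by Choudhury and Whitt \cite{choudhury} and by Duffield \cite{duffield}, who computes the exponents from a dynamical system.
Foley and McDonald \cite{foley} show that, under exhaustive service, a large backlog builds up either along a ray or along a growing spiral.
Their dichotomy reappears below.
None of these tail results optimizes over policies.

Optimization of the tail is well developed for queues without switch-over times.
With light-tailed service times, FCFS has the best decay rate \cite{stolyar,boxma}, and Yu and Scully \cite{yu} find the best leading constant in the M/G/1 queue.
Wierman and Zwart \cite{wierman} prove an impossibility result for policies that must handle both light and heavy tails.
Our impossibility result holds for a single known arrival law and constant headways.
With setup times, the maximum delay has been studied by competitive analysis \cite{macker}.
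We know of no earlier determination of the optimal order of the delay tail in a queue with switch-over times.

The main contributions are the following; the orders are sharp except at two critical loads, where we lose a power of $\log x$.
First, we prove a lower bound of order $x^\alpha e^{-\gamma x}$ for all policies, even those that know all future arrivals, and we attain it with an online policy tuned to $x$.
Second, we show that using one online policy for all $x$ costs a further factor $x^\beta$, which no finite look-ahead removes.
Third, we deduce that weakly tail-optimal policies exist at noncritical loads below $0.4063\ldots$ and do not exist at noncritical loads above it.

Section~\ref{sec:model} describes the model and our policy.
Section~\ref{sec:tail} states and proves the results.
Section~\ref{sec:numerical} evaluates the exponents for the parameters of \cite{dai}, and Section~\ref{sec:conclusion} lists what remains open.

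\section{Modeling and formulation}
\label{sec:model}

Vehicles of directions $1$ and $2$ arrive as independent Poisson processes of rates $\lambda_1\ge\lambda_2>0$.
Let $A_1<A_2<\cdots$ be the arrival times.
A \emph{policy} assigns to vehicle $n$ a time $T_n\ge A_n$ at which it enters the crossing zone.
Vehicles of one direction enter in their order of arrival.
Two entrances must be separated by the cooldown time, which is $\theta_1>0$ within a direction and $\theta_2>\theta_1$ between directions.
The delay $D_n=T_n-A_n$ is the system time minus the crossing time, so the crossing times of \cite{dai} play no role.
We write
\[
\theta=\theta_1,\qquad \sigma=\theta_2-\theta_1,\qquad \lambda=\lambda_1+\lambda_2,\qquad \rho=\lambda\theta,
\]
and assume $\rho<1$.
Throughout, $j$ is the direction other than $i$.

A policy may be any measurable function of all arrivals and of an independent random seed.
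It has \emph{look-ahead} $L<\infty$ if each event $\{T_n\le t\}$ is determined by the seed and the arrivals up to time $t+L$.
It is \emph{online} if $L=0$.
Idling is allowed, and stationarity is not required.
The delay tail of a policy $\pi$ is
\[
F_\pi(x)=\limsup_{t\to\infty}\frac1{\lambda t}\,\EE\,\#\{n:A_n\le t,\ D_n>x\}.
\]
Following \cite{boxma,yu}, an online policy $\pi$ is \emph{weakly tail-optimal} if
\[
\sup_{\pi'\text{ online}}\ \limsup_{x\to\infty}\frac{F_\pi(x)}{F_{\pi'}(x)}<\infty .
\]

Each vehicle carries $\theta$ units of \emph{work}.
Let $V_i(s)$ be the work of direction $i$ arriving in $(0,s]$, and put
\[
V=V_1+V_2,\qquad S_k=V(k)-k\quad(k=0,1,2,\dots).
\]

\paragraph{The policy $\pi_\xi$.}
The idea is to let a vehicle be overtaken by almost as much work as the backlog has grown since it arrived.
This hardly affects the largest delay, since a later vehicle faces that larger backlog anyway.
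The policy has a slot length $h$ and a tolerance $\xi\ge h$.
To describe it, take $h$ as the unit of time.
Slot $k$ is the interval $(k-1,k]$, and \emph{packet} $(k,i)$ is the possibly empty set of direction-$i$ vehicles arriving in it.
The first \emph{cycle} consists of slots $1,\dots,\tau$, where
\[
\tau=\min\{k\ge1:S_k<0\}.
\]
Later cycles are defined in the same way after moving the time origin to the end of the previous cycle.

The order within a cycle is computed on a \emph{nominal clock}, which starts at time $1$ and advances by $\theta$ per vehicle.
The cycle is served in \emph{rounds}, whose leading directions are $1,2,1,2,\dots$.
A round \emph{starts at $k$} if exactly the slots $1,\dots,k$ have been served, with $k<\tau$.
If it is led by $i$, it serves packets $(k',i)$ for $k'=k+1,k+2,\dots$ as long as $k'$ is admissible.
It then serves the direction-$j$ packets of the same slots.
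To define admissibility, let
\[
t=1+V_i(k'-1)+V_j(k),\qquad
g_\ell=\max\Big\{\xi,\ \max_{\ell\le v\le t}S_v\Big\}-S_\ell,\qquad
\phi(g)=(g-\sqrt g)^+ .
\]
Here $t$ is the nominal time at which packet $(k',i)$ would start, and $\phi$ is nondecreasing.
We call $k'$ \emph{admissible} if
\begin{align}
&k'\le t,\label{eq:A1}\\
&V_i(k')-V_i(\ell)\le\phi(g_\ell)\quad\text{for all integers }k<\ell<k'.\label{eq:A2}
\end{align}
The value $k'=k+1$ is always admissible, because $S_k\ge0$.
No slot beyond $\tau$ is served or inspected, because $1+V(\tau)<\tau+1$.

It remains to pay for the switches.
A vehicle enters at its nominal time plus $\Lambda+\sigma(1+n)$, where $n$ counts the changes of direction that precede it in the packet sequence of its cycle.
The \emph{lag} $\Lambda$ is $0$ in the first cycle, and the lag of the next cycle is
\begin{equation}\label{eq:lag}
\Lambda'=(\Lambda+2\sigma\tau+S_\tau)^+ .
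\end{equation}
There is one change of direction in each round and none between rounds, so $1+n\le2\tau$.
Hence all entrances of a cycle occur by time $\tau+1+\Lambda'-\theta$, while those of later cycles occur no earlier than $\tau+1+\Lambda'+\sigma$.
The schedule is therefore feasible.
It is online, since a decision at nominal time $t$ uses only arrivals up to time $t$.

\section{Delay tail and optimality}
\label{sec:tail}

Let $\gamma$ be the positive root of $\lambda(e^{\gamma\theta}-1)=\gamma$.
This is the decay rate of the FCFS delay in the M/D/1 queue with $\sigma=0$.
Put
\[
b_i=\lambda_i\theta e^{\gamma\theta},\qquad \eps=b_1+b_2-1 .
\]
Then $1+\eps=\rho+\gamma\theta$ is the root $z>1$ of $ze^{-z}=\rho e^{-\rho}$.
In particular $\eps>0$, and $\eps<1$ if and only if $\rho>\rho_c$, where
\[
\rho_ce^{-\rho_c}=2e^{-2},\qquad \rho_c=0.4063\ldots .
\]
With the conventions $1/0=\infty$ and $1/\infty=0$, define
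\[
r_i=\frac{b_j}{(1-b_i)^+}=1+\frac{\eps}{(1-b_i)^+},\qquad
u_i=\min\Big\{r_i,\ 1+\frac{\eps^2}{b_i(1-\eps)^+}\Big\},
\]
\begin{equation}\label{eq:exponents}
\kappa_r=\frac2{\log(r_1r_2)},\qquad \kappa_u=\frac2{\log(u_1u_2)},\qquad
\alpha=2\gamma\sigma\kappa_r,\qquad \beta=\gamma\sigma(\kappa_u-\kappa_r).
\end{equation}
We call the load \emph{critical} if $b_1=1$ or $\eps=1$.
For a given split $\lambda_1/\lambda$ there are at most two critical loads.

\begin{Theorem}\label{thm}
Consider an intersection with $\lambda_1\ge\lambda_2>0$, $\theta_2>\theta_1>0$ and $\rho<1$.
\begin{enumerate}
\item[(i)] There are $c,x_0>0$ such that every policy $\pi$ satisfies
\[
F_\pi(x)\ge c\,x^\alpha e^{-\gamma x}\qquad\text{for all }x\ge x_0 .
\]
\item[(ii)] If $\pi$ has finite look-ahead and $F_\pi(x)=O(x^Ke^{-\gamma x})$ for some $K$, then
\[
\liminf_{x\to\infty}\frac{F_\pi(x)}{x^{\alpha+\beta}e^{-\gamma x}}>0 .
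\]
\item[(iii)] If the load is noncritical, there are a slot length $h$ and a constant $C$ such that
\[
F_{\pi_\xi}(x)\le C\,x^\alpha\,(x/\xi)^\beta\,e^{-\gamma x}\qquad\text{for all }\xi\ge h,\ x\ge2\xi .
\]
At a critical load the same holds with an extra factor $(\log(3+x))^C$.
\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm}, let the load be noncritical.
\begin{enumerate}
\item[(a)] As $x\to\infty$, $\inf_\pi F_\pi(x)=\Theta(x^\alpha e^{-\gamma x})$, whether the infimum is over online policies or over all policies.
\item[(b)] If $\rho<\rho_c$, then $\pi_h$ is weakly tail-optimal and $F_{\pi_h}(x)=\Theta(e^{-\gamma x})$.
\item[(c)] If $\rho>\rho_c$, no online policy is weakly tail-optimal.
More generally, every policy $\pi$ with finite look-ahead satisfies $\sup_\xi\limsup_{x\to\infty}F_\pi(x)/F_{\pi_\xi}(x)=\infty$.
\end{enumerate}
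\end{Corollary}

\begin{proof}
For (a), use (i) and take $\xi=x/2$ in (iii).
If $\eps\ge1$, then $b_1\ge1$ and $r_1=u_1=\infty$, so $\alpha=\beta=0$.
This gives (b).

For (c), we first check that $\eps<1$ implies $\beta>0$.
If $b_1\ge1$, then $u_1u_2<\infty=r_1r_2$.
If $b_1<1$, then $\eps<b_i$ for both $i$, which gives $u_i<r_i$.
Next, $\limsup F_\pi(x)/(x^{\alpha+\beta}e^{-\gamma x})$ is positive: it is either infinite or covered by (ii).
By (iii), $\limsup F_\pi/F_{\pi_\xi}\ge c_\pi\xi^\beta$ for some $c_\pi>0$, and this is unbounded in $\xi$.
\end{proof}

The idea behind Theorem~\ref{thm} is as follows.
A delay near $x$ comes from a burst of length about $x/\eps$ in which direction $i$ has load $b_i$.
Each switch adds $\sigma$ to the delay at the end of the burst, which multiplies the tail by $e^{\gamma\sigma}$.
Early in the burst, successive platoons can only grow at the geometric rate given by the $r_i$, since vehicles must arrive before they cross.
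Late in the burst they must shrink at the same rate, since the remaining vehicles have little slack.
This forces $2\kappa_r\log x$ switches and explains $\alpha$.
The cases $b_1>1$ and $b_1<1$ correspond to the ray and the spiral of \cite{foley}.

A policy meant for all thresholds must also allow for the burst ending early.
At time $t$ it can therefore tolerate waits of about $\eps t$ at most, which replaces $r_i$ by $u_i$ in the early phase.
No vehicle of the burst has waited longer than $t$ by then, so this restriction is void when $\eps>1$.
That is the origin of $\rho_c$.
The complete proof follows.

\subsection{Regularity of bursts}

We use the classical exponential change of measure; see \cite[Chapter XIII]{asmussen}.
Let $\PP^*$ be the law with arrival rates $\lambda_ie^{\gamma\theta}$.
On the arrivals in $(0,k]$ we have $d\PP^*/d\PP=e^{\gamma S_k}$.
Also, $\EE^*V_i(k)=b_ik$ and $\EE^*S_k=\eps k$.
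For integers $0\le v\le m$ and a parameter $\delta>0$, put
\[
e_m(v)=\max_i\max\big\{|V_i(v)-b_iv|,\ |V_i(m)-V_i(m-v)-b_iv|\big\},
\]
\[
H_m=1+\max_{1\le v\le m}\frac{e_m(v)}{v^{2/3}},\qquad
Z_m=1+\max_{0\le v\le m}\big(e_m(v)-\delta v\big),
\]
with $H_0=1$.

\begin{Lemma}\label{lem:regular}
For every $q>0$,
\[
\sup_{y\in\mathbb R}\ \sum_{m\ge0}\EE^*\big[H_m^q;\ y\le S_m<y+1\big]<\infty .
\]
The same holds with $e^{qZ_m}$ in place of $H_m^q$, provided $\theta$ is smaller than a positive number depending only on $q,\delta,b_1,b_2$.
\end{Lemma}

\begin{proof}
Let $e(v)=\max_i|V_i(v)-b_iv|$, $H=1+\sup_{v\ge1}e(v)/v^{2/3}$ and $Z=1+\sup_{v\ge0}(e(v)-\delta v)$.
For $p>6$, the bound $\EE^*e(v)^p=O(v^{p/2})$ gives $\EE^*H^p<\infty$.
For $2q\theta\le1$, the Poisson moment generating function gives
\begin{equation}\label{eq:mgf}
\EE^*e^{\pm2q(V_i(v)-b_iv)}\le e^{4q^2\theta b_iv}.
\end{equation}
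Summing over $v$ shows that $\EE^*e^{2qZ}<\infty$ when $\theta$ is small.

Let $O_y$ be the number of $m$ with $S_m\in[y,y+1)$.
By the strong Markov property at the first such $m$, it is stochastically at most $\#\{v\ge0:S_v<1\}$.
Since $\PP^*(S_v<1)$ decays exponentially, $\sup_y\EE^*O_y^2<\infty$.

For fixed $m$, reversing the order of the first $m$ unit intervals preserves $\PP^*$ and $S_m$, and exchanges the two deviations in $e_m$.
Hence the sum in the lemma is at most $2\EE^*[H^qO_y]$, or $2\EE^*[e^{qZ}O_y]$ in the second case.
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Lower bounds}

In this subsection the time unit is arbitrary, and constants may depend on all model parameters.
We first bound the largest delay in a regular burst.

\begin{Lemma}\label{lem:burst}
Fix $H,B\ge1$.
There is a constant $C$ such that the following holds for all large $m$.
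Suppose $H_m\le H$, and let $D$ be the largest delay in any feasible schedule of the vehicles arriving in $(0,m]$.
\begin{enumerate}
\item[(a)] We have $D\ge S_m+2\sigma\kappa_r\log m-C$.
\item[(b)] Suppose also that $\eps<1$ and that each vehicle arriving at a time $s\le(1-\eps)m/2$ enters by time $s/(1-\eps)+B(1+s^{3/4})$.
Then $D\ge S_m+\sigma(\kappa_r+\kappa_u)\log m-C$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We begin with a fact about sequences.
Let $f_1,f_2,\dots\in(1,\infty)$ have period two, and let $J\ge0$, $z_0=0$ and $z_n\ge0$.
If
\begin{equation}\label{eq:growth}
z_n\le f_nz_{n-1}+C\big(1+J+n+z_{n-1}^{3/4}+z_n^{3/4}\big)
\end{equation}
up to some index, then $z_n\le C'(1+J)(f_1f_2)^{n/2}$ up to that index, with $C'$ independent of $J$.
Indeed, \eqref{eq:growth} first gives $z_n=O(1+J+n+z_{n-1})$, so the term $z_n^{3/4}$ can be dropped after enlarging $C$.
With $\Pi_n=f_1\cdots f_n$, the quantity $1+z_n/((1+J)\Pi_n)$ then grows at step $n$ by a factor at most $1+O(n\Pi_n^{-1/4})$.
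The product of these factors converges.

Split the entrance sequence into maximal runs of one direction, called platoons $0,\dots,N$.
For large $m$ we have $N\ge1$.
Let $i(n)$ be the direction of platoon $n$, with $i(-1)=i(1)$, and write $\hat b_n=b_{i(n)}$.
Let $\hat b_na_n$ be the work of direction $i(n)$ in platoons $0,\dots,n$, and let $\hat b_nd_n$ be its work in the later platoons.
Then $a_{-1}=0$, $d_{N-1}=0$, and $a_n+d_n\ge m/2$ for large $m$.
The total work in platoons $0,\dots,n$ is
\[
w_n=\hat b_na_n+\hat b_{n-1}a_{n-1}=V(m)-\hat b_nd_n-\hat b_{n-1}d_{n-1}.
\]

Put $J=D-S_m+\theta-\sigma N$.
For a vehicle of platoon $n$, subtract from its entrance time both $\sigma n$ and the work that enters before it.
The result is nonnegative and nondecreasing along the entrance sequence.
Its last value is at most $J$, because the last entrance is no later than $m+D$.
Thus $J\ge0$, all of platoon $n$ enters by time $w_n+\sigma n+J$, and none of platoon $n+1$ enters before $w_n+\sigma n$.

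The $V_i$ are monotone, so the bound $H_m\le H$ controls them at real arguments too, and it can be inverted.
The last vehicle of platoon $n$ therefore arrives at time $a_n+O(1+a_n^{2/3})$.
Likewise, for $n<N$, the arrival time $s$ of the first vehicle of platoon $n+1$ satisfies
\begin{equation}\label{eq:first}
s=a_{n-1}+O(1+a_{n-1}^{2/3}),\qquad m-s=d_{n-1}+O(1+d_{n-1}^{2/3}).
\end{equation}
The former vehicle arrives before it enters, so
\begin{equation}\label{eq:release}
(1-\hat b_n)a_n\le\hat b_{n-1}a_{n-1}+C(1+J+n+a_n^{2/3}).
\end{equation}
The latter has delay at most $D$, so $w_n+\sigma n\le s+D$.
By the definition of $J$, this gives
\begin{equation}\label{eq:deadline}
(1-\hat b_{n-1})d_{n-1}\le\hat b_nd_n+C(1+J+N-n+d_{n-1}^{2/3}).
\end{equation}

Let $\eta=1/4$ in case (a) and $\eta=(1-\eps)/4$ in case (b).
Let $n_*$ be the first index with $a_{n_*}\ge\eta m$.
Then $0\le n_*\le N-1$ and $d_{n_*-1}\ge m/4$.
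If $b_1<1$, we apply \eqref{eq:growth} with factors $r_1,r_2$ to $a_{-1},a_0,\dots$ and to $d_{N-1},d_{N-2},\dots$.
This yields
\begin{equation}\label{eq:counts}
n_*\ge\kappa_r\log\frac m{1+J}-C,\qquad N-n_*\ge\kappa_r\log\frac m{1+J}-C .
\end{equation}
If $b_1\ge1$, then $\kappa_r=0$ and \eqref{eq:counts} is trivial.
Now $D=S_m-\theta+\sigma N+J$, and $J-C\log(1+J)$ is bounded below.
This proves (a).

In case (b), for $n\le n_*$ the time $s$ in \eqref{eq:first} is at most $2\eta m$.
The hypothesis then gives $w_n\le a_{n-1}/(1-\eps)+C(1+a_{n-1}^{3/4})$.
Since $\hat b_n+\hat b_{n-1}=1+\eps$, this reads
\[
a_n\le\Big(1+\frac{\eps^2}{\hat b_n(1-\eps)}\Big)a_{n-1}+C(1+a_{n-1}^{3/4}).
\]
At each step we use whichever of this inequality and \eqref{eq:release} has the smaller factor.
Then \eqref{eq:growth} holds up to $a_{n_*}$ with factors $u_1,u_2$.
So the first bound in \eqref{eq:counts} holds with $\kappa_u$ in place of $\kappa_r$, which proves (b).
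\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
For a large level $y$, let $m=\min\{k:S_k>y\}$ and
\[
G=\{m<\infty,\ S_k\ge0\text{ for all }k\le m,\ S_m\le y+w,\ H_m\le H\}.
\]
The walk has positive drift under $\PP^*$, so $3p:=\PP^*(S_k\ge0\text{ for all }k)$ is positive.
Lemma~\ref{lem:regular} gives, uniformly in $y$,
\[
\PP^*(S_m>y+w)\le C\sum_{n\ge0}\PP^*(S_1>w+n),\qquad
\PP^*(S_m\le y+w,\ H_m>H)\le\frac{C(w+1)}H .
\]
We can thus fix $w$, and then $H$, so that $\PP^*(G)\ge p$ for all $y$.
Then $\PP(G)\ge pe^{-\gamma(y+w)}$.
On $G$ we have $y/C\le m\le Cy$.

For an integer $\nu\ge0$, let $G_\nu$ be the event $G$ for the arrivals after time $\nu$.
Let $E_\nu=\{S_\nu<S_k\text{ for all }0\le k<\nu\}$.
These two events are independent, and time reversal gives
\[
\PP(E_\nu)\ge p':=\PP(S_k<0\text{ for all }k\ge1)>0 .
\]
On $G_\nu$, no $E_{\nu'}$ with $\nu<\nu'\le\nu+m$ occurs.
Hence the intervals $(\nu,\nu+m]$ for which $E_\nu\cap G_\nu$ occurs are disjoint.

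Take $y=x-2\sigma\kappa_r\log x+C$ with $C$ large.
A feasible schedule remains feasible when restricted to the arrivals in an interval.
By Lemma~\ref{lem:burst}(a), each of the disjoint intervals contains the arrival of a vehicle with delay above $x$.
Therefore $\lambda F_\pi(x)\ge pp'e^{-\gamma(y+w)}$, which is the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
If $\eps\ge1$, then $\beta=0$ and (i) applies.
Let $\eps<1$, let $L$ be the look-ahead, and keep the notation above.
For $k\ge1$ and a large constant $B$, put
\[
y_k=\frac{\eps k}{1-\eps}+k^{3/4}+B,\qquad t_k=\lceil k+y_k+L\rceil,\qquad
s_k=\frac{1-\eps}2(k^{3/4}+B).
\]
Then $\eps t_k\le y_k-2s_k+L+1$.
So, for $B$ large, the following holds on $G$ for all $k$ with $t_k\le m$:
\begin{equation}\label{eq:cheap}
S_{t_k}\le\eps t_k+2Ht_k^{2/3}\le y_k-s_k .
\end{equation}

Let $\Gamma_{\nu,k}$ be the event that some vehicle arriving in $(\nu+k-1,\nu+k]$ has delay above $y_k$.
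It is determined by the seed and the arrivals up to $\nu+t_k$.
Let $\PP^*_\nu$ use the original rates up to time $\nu$ and the rates of $\PP^*$ afterwards.
Then
\[
\PP^*_\nu\big(\Gamma_{\nu,k},\ S_{\nu+t_k}-S_\nu\le y_k-s_k\big)\le e^{\gamma(y_k-s_k)}\,\PP(\Gamma_{\nu,k}).
\]
The upper Ces\`aro limit of $\PP(\Gamma_{\nu,k})$ in $\nu$ is at most $\lambda F_\pi(y_k)$.
By hypothesis, that of the right side is thus at most $C_\pi y_k^Ke^{-\gamma s_k}$.
Fix $B$ so large that these bounds sum over $k\ge1$ to at most $pp'/2$.
This choice does not depend on $y$.

Let $G'_\nu$ be the part of $E_\nu\cap G_\nu$ on which no $\Gamma_{\nu,k}$ with $t_k\le m$ occurs.
Only the finitely many $k\le Cy$ are involved.
By \eqref{eq:cheap}, the lower Ces\`aro limit of $\PP^*_\nu(G'_\nu)$ is therefore at least $pp'/2$.
The event $G'_\nu$ is determined at the stopping time $\nu+m$, so
$\PP(G'_\nu)\ge e^{-\gamma(y+w)}\PP^*_\nu(G'_\nu)$.

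For large $m$ we have $t_k\le m$ whenever $k\le(1-\eps)m/2+1$.
Hence Lemma~\ref{lem:burst}(b), with a larger $B$, applies on $G'_\nu$.
Take $y=x-\sigma(\kappa_r+\kappa_u)\log x+C$ and count disjoint intervals as before.
This gives $\lambda F_\pi(x)\ge\frac12pp'e^{-\gamma(y+w)}$.
Since $\gamma\sigma(\kappa_r+\kappa_u)=\alpha+\beta$, the claim follows.
\end{proof}

\subsection{Upper bound}

We now take the slot length as the unit of time, so $\xi\ge1$.
This leaves $b_1,b_2,\rho,\gamma\theta$ and $\gamma\sigma$ unchanged, and a large $h$ means that $\theta$ and $\sigma$ are small.
In this subsection, $c$, $C$ and the constants in $O(\cdot)$ depend only on $b_1,b_2$ and $\sigma/\theta$.
Constants $C_h$ may also depend on $h$.
No constant depends on $\xi$ or $x$.
Define
\[
\psi(y)=2\kappa_r\log(1+y)+(\kappa_u-\kappa_r)\log(1+y/\xi),
\]
and add a term $C\log\log(3+y)$ if the load is critical.

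\begin{Lemma}\label{lem:rounds}
There is $\delta\in(0,\eps/8]$, depending only on $b_1,b_2$, with the following property.
For every $0\le m<\tau$, at most $\psi(m)+C(Z_m+\log H_m)$ rounds of the cycle start at some $k<m$.
\end{Lemma}

\begin{proof}
Write $Z=Z_m$ and $H=H_m$.
For a round that starts at $k<m$ and is led by $i$, write $\Delta=k'-k$.

\emph{Step 1: a rough bound.}
Let $d=\min\{k,m-k\}$ and suppose $d\ge Z/\delta$.
We claim that every $k'$ with $\Delta\le\delta d$ is admissible if $\delta$ is small.
We have $V(k)\ge(1+\eps-4\delta)k\ge(1+\eps/2)k$.
So $v=\min\{m,\lceil(1+\eps/2)k\rceil\}$ satisfies $k'\le v\le t$, and \eqref{eq:A1} holds.

Put $w=v-k$, so that $w\ge cd\ge c/\delta$.
On integer subintervals of $[k,v]$, the increments of $V_1$ and $V_2$ differ from $b_1$ and $b_2$ times the length by at most $C\delta w$.
To see this, use the deviations measured from $0$ if $v<m$, in which case $v\le Cw$, and those measured from $m$ if $v=m$.
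For $k<\ell<k'$ we obtain
\[
g_\ell\ge S_v-S_\ell\ge(\eps-C\delta)w,\qquad V_i(k')-V_i(\ell)\le C\delta w,
\]
with $C$ independent of $\delta$.
Since $\phi(g)\ge g/2$ for $g\ge4$, condition \eqref{eq:A2} holds for small $\delta$.
We fix such a $\delta$.

Thus $O(Z)$ rounds have $d<Z/\delta$, and each dyadic range of larger $d$ contains $O(1)$ rounds.
Let $k_0=C_1H^{12}$, where $C_1$ is a large constant, and let $\eta>0$ be a small constant.
At most $C(Z+\log H)$ rounds have $d<k_0$ or $d>\eta m$.
It remains to count the starts with $k\in[k_0,\eta m]$ or $m-k\in[k_0,\eta m]$.
We will absorb error terms by the inequality
\begin{equation}\label{eq:absorb}
Hz^{2/3}\le C_1^{-1/12}z^{3/4}\qquad(z\ge k_0).
\end{equation}

\emph{Step 2: the early rounds.}
Let $k_0\le k<k'\le\eta m$.
Then $t=\bar t+O(Hk'^{2/3})$ with $\bar t=(1+\eps)k+b_i\Delta$, and $t\le Ck'\le m$ for small $\eta$.
By \eqref{eq:absorb}, condition \eqref{eq:A1} follows from
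\begin{equation}\label{eq:C1}
\eps k-(1-b_i)\Delta\ge k'^{3/4}.
\end{equation}
Given this, we have $g_\ell\ge S_{\lfloor t\rfloor}-S_\ell$, and so
\[
\phi(g_\ell)-\big(V_i(k')-V_i(\ell)\big)\ge\eps(\bar t-\ell)-b_i(k'-\ell)-O(Hk'^{2/3}).
\]
The main term is affine in $\ell$.
At $\ell=k'$ it is $\eps$ times the left side of \eqref{eq:C1}.
Evaluating it at $\ell=k$, we see that \eqref{eq:A2} follows from \eqref{eq:C1} together with
\begin{equation}\label{eq:C2}
\eps^2k-(1-\eps)b_i\Delta\ge k'^{3/4}.
\end{equation}
If $k'\le\eta\xi$, then \eqref{eq:C2} is not needed.
In that case $g_\ell\ge(1-C\eta)\xi$, $V_i(k')\le C\eta\xi$ and $\xi\ge1/\eta$, which give \eqref{eq:A2} for small $\eta$.

We treat the two ranges
\[
[k_0,\ \eta\min\{m,\xi\}]\ \text{ with }f_i=r_i,\qquad
[\max\{k_0,\eta\xi\},\ \eta m]\ \text{ with }f_i=u_i .
\]
Let $[a,a']$ be either range, if nonempty.
Suppose first that $f_1f_2<\infty$.
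The required inequalities then hold for all $k'\le f_ik-Ck^{3/4}$.
Hence consecutive starts $k<k^+$ in $[a,a'-1]$ satisfy
\[
\log(k^+/k)\ge\log f_i-Ck^{-1/4}.
\]
For large $C_1$ these starts grow geometrically, so the errors $k^{-1/4}$ have a bounded sum.
Since leading directions alternate, the range contains at most
\[
\frac{2\log(a'/a)}{\log(f_1f_2)}+C
\]
starts.

Suppose next that $f_1f_2=\infty$, so that $f_1=\infty$.
Consider a round led by direction $1$.
At a noncritical load, the left sides of the required inequalities are at least $ck'$.
The round then reaches $\lfloor a'\rfloor$, and the range contains $O(1)$ starts.
At a critical load, those left sides are still at least $ck$.
The round then reaches $\min\{\lfloor a'\rfloor,ck^{4/3}\}$, and the range contains $O(\log\log(3+m))$ starts.

Apart from the extra term at a critical load, the two ranges together contain at most
\[
\kappa_r\log(1+m)+(\kappa_u-\kappa_r)\log(1+m/\xi)+C
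\]
starts.

\emph{Step 3: the late rounds.}
Let $d=m-k\le\eta m$ and $d'=m-k'\ge k_0$.
Then
\[
t\ge V(k)\ge(1+\eps)(1-\eta)m-2Hm^{2/3}\ge m .
\]
So \eqref{eq:A1} holds and $g_\ell\ge S_m-S_\ell$.
With $z=m-\ell$,
\[
\phi(g_\ell)-\big(V_i(k')-V_i(\ell)\big)\ge\eps z-b_i(z-d')-O(Hz^{2/3}).
\]
Since $b_i-\eps=1-b_j$, the value $k'$ is admissible if
\begin{equation}\label{eq:C3}
b_id'-(1-b_j)z\ge z^{3/4}\qquad\text{for all }z\in[d',d].
\end{equation}
If $b_1<1$, this holds whenever $d'\ge d/r_j+d^{3/4}/b_i$.
Summing logarithms as in Step 2 gives at most $\kappa_r\log(1+m)+C$ starts.
If $b_1>1$, a round led by direction $2$ satisfies \eqref{eq:C3} for all $d'\ge k_0$, so there are $O(1)$ starts.
If $b_1=1$, such a round satisfies \eqref{eq:C3} for $d'\ge d^{3/4}/b_2$, so there are $O(\log\log(3+m))$ starts.
Adding the counts from the three steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(iii)]
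The arrivals up to time $t$ belong to the first $\lceil t\rceil$ cycles.
It therefore suffices to bound the expected number of vehicles with delay above $x$ in a cycle, uniformly in the index of the cycle.

\emph{Step 1: the lag and the tolerance.}
We have $\EE e^{\gamma S_k/2}=e^{-ck/\theta}$ for some $c>0$.
Hence $\PP(\tau>k)\le e^{-ck/\theta}$.
Since $S_\tau<0$, for large $h$ we get
\[
\EE e^{2\gamma(2\sigma\tau+S_\tau)}\le\sum_{k\ge1}e^{4\gamma\sigma k-ck/\theta}\le\frac12,
\qquad \EE\big[\tau e^{4\gamma\sigma\tau}\big]<\infty .
\]
The arrivals in a cycle are independent of its lag.
So \eqref{eq:lag} gives $\EE e^{2\gamma\Lambda}\le2$ in every cycle, by induction.

Let slot $\ell$ belong to round $n(\ell)$, and let $M_\ell=\max_{\ell\le v\le\tau}S_v$.
By \eqref{eq:A2}, a vehicle of this slot has nominal time at most $1+V(\ell)+\phi(\max\{\xi,M_\ell\}-S_\ell)$.
It arrives after time $\ell-1$, so its delay is at most
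\[
\Lambda+\max\{2+2\sigma\tau+\xi,\ D^0_\ell\},\qquad
D^0_\ell:=2+\sigma(n(\ell)+1)+S_\ell+\phi(M_\ell-S_\ell).
\]
A cycle has at most $\tau/\theta$ vehicles, and $x-\xi\ge x/2$.
By Markov's inequality with exponent $2\gamma$, the first term of the maximum contributes at most $C_he^{-\gamma x}$ to the expected count.

Let $Q(z)$ be the expected number of vehicles of a cycle whose slot has $D^0_\ell>z$.
We will show that
\begin{equation}\label{eq:Q}
Q(z)\le C_h\,e^{\gamma\sigma\psi(z^+)-\gamma z}\qquad\text{for all real }z .
\end{equation}
Then $\EE Q(x-\Lambda)\le C_he^{\gamma\sigma\psi(x)-\gamma x}$.
By \eqref{eq:exponents} this is the bound in (iii), and returning to the original time unit changes only the constant.

\emph{Step 2: long delays occur near the peak.}
Let $m<\tau$ be the first maximizer of $S_0,\dots,S_\tau$.
Put
\[
Z^+_m=\sup_{v\ge0}\Big(S_{m+v}-S_m+\frac{1-\rho}2\,v\Big),\qquad W_m=Z_m+Z^+_m+\log H_m .
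\]
The function $\psi$ is nonnegative and nondecreasing.
Uniformly in $\xi\ge1$, it satisfies
\begin{equation}\label{eq:psi}
\psi(y+y')\le\psi(y)+C\log(1+y'),\qquad \psi(2y)\le\psi(y)+C .
\end{equation}
For $0\le\ell\le m$, the definition of $Z_m$ gives
\begin{equation}\label{eq:slope}
S_m-S_\ell\ge\eps(m-\ell)/2-2Z_m .
\end{equation}
In particular $m\le C(S_m+Z_m)$.
By Lemma~\ref{lem:rounds}, the number $N$ of rounds starting before $m$ is at most $\psi(S_m)+CW_m$.
Set
\[
X_m=S_m+\sigma\psi(S_m)+3+C_2\sigma W_m,
\]
where $C_2$ is large and independent of $h$.

For $\ell\le m$ we have $n(\ell)\le N$ and $M_\ell=S_m$.
Since $\phi(g)\le g-\sqrt g+1$,
\[
D^0_\ell\le X_m-\sqrt{S_m-S_\ell}.
\]
For $\ell>m$ we have $n(\ell)\le N+\ell-m$.
If $h$ is so large that $4\sigma\le1-\rho$, then
\[
S_m-M_\ell\ge\Big(\frac{1-\rho}2(\ell-m)-Z^+_m\Big)^+\ge2\sigma(\ell-m)-\frac{4\sigma Z_m^+}{1-\rho},
\]
and hence
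\[
D^0_\ell\le X_m-\sigma(\ell-m).
\]
These bounds and \eqref{eq:slope} show that $D^0_\ell>z$ requires $X_m>z$ and $|\ell-m|\le C_h((X_m-z)^2+W_m)$.
The slots of the cycle within distance $v$ of $m$ hold work at most $C(v+W_m)$.
Summing over the possible values of $m$ gives
\begin{equation}\label{eq:sum}
Q(z)\le C_h\sum_{m\ge0}\EE\big[(X_m-z)^2+W_m;\ X_m>z,\ S_m\ge0\big],
\end{equation}
where $m$ is now a deterministic index.

\emph{Step 3: summation.}
For integers $y\ge0$, let $\zeta_y=y+\sigma\psi(y+1)+4-z$.
On $\{y\le S_m<y+1\}$ we have $X_m-z\le\zeta_y+C_2\sigma W_m$.
There the integrand in \eqref{eq:sum}, including its indicator, is at most $C_h\,\omega(\zeta_y)e^{qW_m}$, where
\[
q=2\gamma\sigma C_2+1,\qquad
\omega(\zeta)=\begin{cases}e^{2\gamma\zeta},&\zeta\le0,\\ 1+\zeta^2,&\zeta>0.\end{cases}
\]
The number $q$ does not depend on $h$.
We can therefore choose $h$ so large that both parts of Lemma~\ref{lem:regular} hold with exponent $2q$.
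By the computation in \eqref{eq:mgf}, made under $\PP$, we can also ensure $\EE e^{qZ_0^+}<\infty$.

The variable $Z_m^+$ has the law of $Z_0^+$ and is independent of the arrivals in $(0,m]$.
We change measure on those arrivals and use $e^{qZ_m}H_m^q\le e^{2qZ_m}+H_m^{2q}$.
Lemma~\ref{lem:regular} then gives
\[
Q(z)\le C_h\sum_{y\ge0}e^{-\gamma y}\omega(\zeta_y).
\]
Since $y+1\le z^++\zeta_y^+$, the definition of $\zeta_y$ and \eqref{eq:psi} yield
\[
e^{-\gamma y}\le C_h\,e^{\gamma\sigma\psi(z^+)-\gamma z}\,(1+\zeta_y^+)^Ce^{-\gamma\zeta_y}.
\]
The function $(1+\zeta^+)^Ce^{-\gamma\zeta}\omega(\zeta)$ decays exponentially in both directions, and the points $\zeta_y$ are at least $1$ apart.
Its sum over these points is thus bounded uniformly in $z$ and $\xi$.
This proves \eqref{eq:Q}.
\end{proof}

\section{Numerical illustration}
\label{sec:numerical}

Dai and Jin use $(\theta_1,\theta_2)=(1,2)$ seconds for CAVs and $(2,4)$ seconds for conventional vehicles.
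In both cases $\sigma=\theta$, so the exponents are the same functions of the load.
For equal arrival rates the only critical load is $\rho_c$.
Above it, \eqref{eq:exponents} becomes
\[
\alpha=\frac{\gamma\theta}{\operatorname{artanh}\eps},\qquad
\beta=\frac{\gamma\theta}2\Big(\frac1{\operatorname{artanh}(\eps^2)}-\frac1{\operatorname{artanh}\eps}\Big).
\]
Table~\ref{tab} lists some values.
They are computed from the formulas, without simulation.

\begin{table}[htbp]
\centering
\caption{Tail exponents for $\lambda_1=\lambda_2$ and $\theta_2=2\theta_1$.}
\label{tab}
\begin{tabular}{ccccc}
\hline
$\rho$ & $\gamma\theta$ & $\alpha$ & $\beta$ & Weakly tail-optimal policy\\
\hline
0.3 & 2.06 & 0 & 0 & exists\\
0.5 & 1.26 & 1.27 & 0.33 & does not exist\\
0.7 & 0.68 & 1.71 & 1.52 & does not exist\\
0.9 & 0.21 & 1.93 & 8.06 & does not exist\\
\hline
\end{tabular}
\end{table}

The load $\rho_c$ corresponds to about $0.203$ vehicles per second in each direction for CAVs, and $0.102$ for conventional vehicles.
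With equal rates and a constant crossing time, the FCFS stability criterion of \cite{dai} reads $\rho<2/3$.
The transition thus lies well inside the range of demand considered there.

The two exponents behave differently in heavy traffic.
Fix the shares $p_i=\lambda_i/\lambda$ and let $\rho\uparrow1$.
Then $\eps\sim1-\rho$, $\gamma\theta\sim2\eps$, $\log(r_1r_2)\sim\eps/(p_1p_2)$ and $\log(u_1u_2)\sim\eps^2/(p_1p_2)$.
Hence
\[
\alpha\to\frac{8p_1p_2\sigma}\theta,\qquad \beta\sim\frac{4p_1p_2\sigma}{\theta(1-\rho)} .
\]
The exponent for a prescribed threshold stays bounded, while the exponent for a policy that must serve all thresholds diverges.

\section{Concluding remarks}
\label{sec:conclusion}

With suitable sequencing, a switch-over time does not reduce the exponential decay rate of the delay at any load below one.
At noncritical loads its cost is exactly of order $x^\alpha$ for a policy tuned to the threshold $x$, and of order $x^{\alpha+\beta}$ for a single online policy.
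The second exponent is larger precisely when $\rho>\rho_c$.
In that case, raising the tolerance $\xi$ improves the far tail by an arbitrarily large constant factor, so no online policy is weakly tail-optimal.

Several questions remain.
At the critical loads we have not closed the logarithmic gap or decided whether a weakly tail-optimal policy exists.
The slot length and the constants in our proof are not optimized, and we make no claim about the performance of $\pi_\xi$ at moderate delays.
Finally, with three or more conflicting directions the order of the platoons is itself a decision, and Lemma~\ref{lem:burst} would have to be replaced by an optimization over such orders.

\end{document}
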